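# Speciation Times in Diffusion Models from a Two-Replica Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achilli, Benedetti, Biroli and Mézard predicted the times at which the classes of a high-dimensional mixture merge under forward diffusion. These times are $\frac12\log N$ when the class means differ and $\frac14\log N$ when only the covariances do, with explicit additive constants. We give a short proof of both formulas. A second moment computation and Jensen's inequality show that the log-likelihood ratio of two classes is asymptotically Gaussian. This yields its mean, its variance and the misattribution probability together. The hypothesis is a condition on the covariance and the two-replica overlap of each clean class. We verify it for classes with finite correlation length, including Ising chains, and for Gaussian and spherical classes. We also show that self-averaging of the free entropies does not by itself imply the formulas.

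## 1. Introduction

A diffusion model samples a law $P(a)$ on $\mathbb R^N$ by reversing the Ornstein–Uhlenbeck process $dx_t=-x_t\,dt+\sqrt2\,dW_t$. Started from a data point $a$, this process has at time $t$ the law of
$$
x=e^{-t}a+\sqrt{\Delta_t}\,z,\qquad \Delta_t=1-e^{-2t},\qquad z\sim\mathcal N(0,I).
$$
If $P$ is a mixture of classes, the noise eventually hides which of two classes produced $x$. The time at which this happens is their *speciation time*.

The phenomenon was described as symmetry breaking in [2], and the scale $\frac12\log N$ for separated means was found in [3]. Rigorous bounds on the transition window appear in [4, 5]. Achilli et al. [1] proposed a criterion for general classes: $r$ and $s$ merge when their average free-entropy difference equals $K$ standard deviations. For classes with means $m_r,m_s$ and covariances $\Sigma_r,\Sigma_s$, set
$$
a_{rs}=\frac1N|m_r-m_s|^2,\qquad C_{rs}=\frac1N\operatorname{Tr}(\Sigma_r-\Sigma_s)^2 .
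$$
The main result of [1] is that, at large $N$,
$$
t_{rs}=\tfrac12\log N-\tfrac12\log\frac4{a_{rs}}-\log K+o(1)\qquad\text{if }a_{rs}\ne0, \tag{1}
$$
$$
t_{rs}=\tfrac14\log N-\tfrac14\log\frac8{C_{rs}}-\tfrac12\log K+o(1)\qquad\text{if }a_{rs}=0. \tag{2}
$$
Handke et al. [6] relate these times to peaks of entropy production.

The derivation in [1] is formal. It expands each diffused log-density, completes a square, expands the Kullback–Leibler divergence of the resulting Gaussians, and treats the variance separately. It discards a remainder $O((xe^{-t})^3)$, although $|xe^{-t}|$ is of order $N^{1/4}$ at the time (2). Chen and Niles-Weed [7] proved the large-time asymptotics of the divergence at fixed $N$. We know of no earlier proof of (1) and (2) for general classes.

Here we obtain both formulas from one generating function, without expanding the diffused densities. The whole proof consists of Section 3.1 and Appendix A. Its only non-elementary input is Gaussian hypercontractivity [11, 12], which supplies uniform integrability. The two-replica identity is standard in Gaussian testing [8]. The idea of identifying a likelihood ratio by accounting for its second moment comes from the method of Robinson and Wormald as developed by Janson [9], which Banerjee and Ma [10] carried over to Gaussian models.

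A hypothesis has to be made precise, because (2) fails for some Pure Density Decompositions in the sense of [1] (Appendix C). The conclusions of [1] name finite correlation length as the intended scope. We work under a weaker condition, stated in Section 2. In Sections 4 and 5 we verify it for every example in [1] and derive it from a quantitative definition of finite correlation length.

## 2. Bayes attribution and regular mixtures

Let $P=\sum_r w_rP_r$, and let $P_r(x;t)$ be the density of class $r$ at time $t$. The Bayes classifier compares $r$ with $s$ through
$$
L=\log\frac{P_r(x;t)}{P_s(x;t)} .
$$
We write $\mathbb E_r$ for the average over diffused samples of class $r$, and $\langle\cdot\rangle$ for the average over independent clean samples of a class. The symbols $\mathbb E$ and $\|f\|_p=(\mathbb E|f|^p)^{1/p}$, and convergence in probability, refer to the standard Gaussian $z$.

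The law of $L$ is unchanged if we replace $x$ by
$$
y=\frac{x}{\sqrt{\Delta_t}}=\sqrt\lambda\,a+z,\qquad \lambda=\frac1{e^{2t}-1}.
$$
For a given class, the density of $y$ relative to the standard Gaussian is the partition function
$$
Z(z)=\big\langle e^{\sqrt\lambda\,a\cdot z-\lambda|a|^2/2}\big\rangle .
$$
Writing $Z^2$ with two replicas $a,a'$ and integrating over $z$ gives
$$
\mathbb EZ^2=\langle e^{\lambda\,a\cdot a'}\rangle. \tag{3}
$$

For a class with mean $m$ and covariance $\Sigma$, the overlap $q=(a-m)\cdot(a'-m)$ has mean zero and variance $\operatorname{Tr}\Sigma^2$.

**Definition.** A class, given for each $N$, is *regular* if $\|\Sigma\|_{\rm op}=O(1)$ and
$$
\log\langle e^{\lambda q}\rangle\le\tfrac12\lambda^2\operatorname{Tr}\Sigma^2+o(1)\qquad\text{whenever }0<\lambda=O(N^{-1/2}). \tag{4}
$$

This is a one-sided central limit estimate for the scalar $q/\sqrt N$. It concerns the clean data of a single class.

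## 3. Solution of the speciation criterion

Put $D=\mathbb E_rL$ and $V=\operatorname{Var}_rL$. The average free-entropy difference $f_{rr}-f_{rs}$ of [1] equals $D/N$, so the criterion reads
$$
D=K\sqrt V. \tag{5}
$$
We take $t_{rs}$ to be its largest solution, which is the first one met by the backward process. The answer depends on the single parameter
$$
v=N\Big(a_{rs}\lambda+\tfrac12C_{rs}\lambda^2\Big), \tag{6}
$$
which decreases as $t$ grows.

**Theorem 1.** *Let $P_r,P_s$ be regular, with $\liminf_N(a_{rs}+C_{rs})>0$, and fix $K>0$.*

*(a) Along any sequence of times with $v=O(1)$, and for each fixed $u\in\mathbb R$,*
$$
\mathbb E_r\,e^{uL}=e^{u(1+u)v/2}+o(1). \tag{7}
$$
*Thus $L$ is asymptotically $\mathcal N(v/2,v)$, with $D=v/2+o(1)$ and $V=v+o(1)$.*

*(b) For large $N$ the time $t_{rs}$ exists, and $v(t_{rs})\to4K^2$. Every sequence of solutions of (5) with $v=O(1)$ also has $v\to4K^2$. In particular, (1) holds if $\liminf_N a_{rs}>0$, and (2) holds if $a_{rs}=0$.*

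### 3.1 Proof of the large $N$ formulas

We need one Gaussian integral. Let $Q=h\cdot z+\frac12(z^\top Az-\operatorname{Tr}A)$ with $A$ symmetric, so that $\mathbb EQ^2=|h|^2+\frac12\operatorname{Tr}A^2$. Suppose that $\mathbb EQ^2=O(1)$ and $\|A\|_{\rm op}\to0$. In an eigenbasis of $A$, with eigenvalues $\alpha_i$,
$$
\log\mathbb Ee^{Q}=\frac12\sum_i\Big[\frac{h_i^2}{1-\alpha_i}-\log(1-\alpha_i)-\alpha_i\Big]=\tfrac12\mathbb EQ^2+o(1). \tag{8}
$$
To each class we attach the polynomial
$$
H(z)=\sqrt\lambda\,m\cdot z+\tfrac\lambda2\big(z^\top\Sigma z-\operatorname{Tr}\Sigma\big).
$$
The following lemma is proved in Appendix A.

**Lemma 2.** *Suppose that the class is regular, $\lambda=O(N^{-1/2})$ and $\lambda|m|^2=O(1)$. Then $\mathbb EZ^p=O(1)$ for each real $p$, and*
$$
\log Z-H+\tfrac12\mathbb EH^2\to0\quad\text{in probability.}
$$

*Proof of Theorem 1(a).* Translating both classes does not change the law of $L$, so we may assume $m_r=-m_s$. Then $v=O(1)$ implies the hypotheses of Lemma 2 for both classes. Also, $\mathbb E(H_r-H_s)^2=v$. The lemma gives
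$$
\mathbb E_re^{uL}=\mathbb E\big[Z_r^{1+u}Z_s^{-u}\big]
=\mathbb E\exp\Big((1+u)H_r-uH_s-\tfrac{1+u}2\mathbb EH_r^2+\tfrac u2\mathbb EH_s^2\Big)+o(1).
$$
Indeed, the ratio of the two integrands tends to $1$ in probability, and both are bounded in $L^2$, by the lemma and by (8) respectively. By (8), the logarithm of the last expectation is, up to $o(1)$,
$$
\tfrac12\mathbb E\big((1+u)H_r-uH_s\big)^2-\tfrac{1+u}2\mathbb EH_r^2+\tfrac u2\mathbb EH_s^2=\tfrac{u(1+u)}2\,\mathbb E(H_r-H_s)^2 .
$$
This proves (7). Along any subsequence on which $v$ converges, convergence of the generating function implies convergence in law and of all moments. ∎

*Proof of Theorem 1(b).* The two diffused laws differ, so $V>0$. We claim that, whenever $v=O(1)$,
$$
D/\sqrt V=\tfrac12\sqrt v+o(1). \tag{9}
$$
We may assume that $v$ converges. If the limit is positive, (9) follows from (a). If it is zero, use $\mathbb E_re^{-L}=1$, the inequality $\mathbb E_r[Le^{-L}]=\mathbb E_sL\le0$, and (7) with $u=-2$:
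$$
0\le D\le-\operatorname{Cov}_r(L,e^{-L})\le\sqrt{V\,(\mathbb E_re^{-2L}-1)}=o(\sqrt V).
$$

Fix $M>4K^2$. The sequence of times was arbitrary, so (9) and the moment bounds of Lemma 2 hold uniformly on the half-line $\{t:v\le M\}$. Each $Z(z)$ is continuous in $t$, so for large $N$ those bounds make $D$ and $V$ continuous there. By (9) and the intermediate value theorem, the solutions of (5) on this half-line form a nonempty compact set, on which $v=4K^2+o(1)$.

If $\liminf a_{rs}>0$, then $\lambda\sim4K^2/(Na_{rs})$, because $C_{rs}=O(1)$. If $a_{rs}=0$, then $\lambda^2\sim8K^2/(NC_{rs})$. Substituting in $t=\frac12\log(1+1/\lambda)$ gives (1) and (2). ∎

**Remark.** For (1), the proof only visits $\lambda=O(1/N)$. If $|a-m|^2\le BN$ for a constant $B$, regularity can then be replaced by the self-averaging condition $\langle q^2\rangle=o(N^2)$. Indeed, $\lambda^2\operatorname{Tr}\Sigma^2$ and $\log\langle e^{\lambda q}\rangle$ both tend to zero on this scale, and the proof needs nothing more.

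### 3.2 Misattribution probability

With equal priors, the Bayes error between $r$ and $s$ is $\frac12\mathbb E_r\min(1,e^{-L})$. When $v=O(1)$, Theorem 1(a) evaluates it as
$$
\Phi\big(-\tfrac12\sqrt v\big)+o(1), \tag{10}
$$
where $\Phi$ is the standard normal distribution function. Adding noise cannot lower the Bayes error, so the error tends to zero when $v\to\infty$. Hence (10) holds uniformly in $t>0$.

In particular, the error at $t_{rs}$ tends to $\Phi(-K)$. Theorem 1 does not address solutions of (5) with $v\to\infty$, but (10) shows that the classes are still distinguishable at all such times.

## 4. Two simple examples: Gaussian and spherical data

### 4.1 Gaussian mixtures

A Gaussian class with $\|\Sigma\|_{\rm op}=O(1)$ is regular, since
$$
\log\langle e^{\lambda q}\rangle=-\tfrac12\log\det(I-\lambda^2\Sigma^2)=\tfrac12\lambda^2\operatorname{Tr}\Sigma^2+O(N\lambda^4).
$$
Means $\pm m$ with $|m|^2=N\tilde\mu^2$ give $t_{rs}=\frac12\log(N\tilde\mu^2/K^2)+o(1)$. Centered classes with covariances $(1\pm\delta)I$ give $t_{rs}=\frac14\log\big(N\delta^2/(2K^2)\big)+o(1)$.

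### 4.2 Concentric spheres

Let $a$ be uniform on the sphere of radius $R\sqrt N$, so that $\Sigma=R^2I$. For $z$ independent of $a$, the vector $a|z|/\sqrt N$ has law $\mathcal N(0,R^2I)$. Since $\mathbb E(|z|^2/N)^k\ge1$, every even moment of $h\cdot a$ is at most its Gaussian counterpart, and the odd moments vanish.

Therefore $\langle e^{h\cdot a}\rangle\le e^{R^2|h|^2/2}$. Taking $h=\lambda a'$ proves (4). Two spheres of different radii thus obey (2), with $C_{rs}=(R_r^2-R_s^2)^2$.

## 5. Classes with finite correlation length: 1D Ising mixtures

Let the coordinates be indexed by $N$ sites of $\mathbb Z^d$, with $d$ fixed. We say that a class has *finite correlation length* if there are constants $B,\xi$, independent of $N$, such that
$$
\operatorname{Law}(a_A,a_{A'})\le\exp\big(B|A||A'|e^{-\ell/\xi}\big)\,\operatorname{Law}(a_A)\otimes\operatorname{Law}(a_{A'}) \tag{11}
$$
for any sets of sites $A,A'$ at distance $\ell\ge B$. This is a version of ratio weak mixing [13]. No translation invariance is assumed.

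**Proposition 3.** *A class with finite correlation length and $\max_i\langle e^{(a_i-m_i)^2/B}\rangle\le B$ is regular.*

The proof is in Appendix B. Heavier tails are treated in Appendix D.2.

Consider the open Ising chain at inverse temperature $\beta$, and put $\tau=\tanh\beta$. The spins at sites $i_1<\dots<i_n$ have law
$$
2^{-n}\prod_{k<n}\big(1+\tau^{i_{k+1}-i_k}a_{i_k}a_{i_{k+1}}\big).
$$
Divide this expression for $A\cup A'$ by those for $A$ and $A'$. All factors with a gap smaller than $\ell$ cancel. At most $2(|A|+|A'|)$ factors remain, each within $|\tau|^\ell$ of $1$. The ratio is therefore at most $(1-|\tau|^\ell)^{-2(|A|+|A'|)}$, which implies (11).

Here $m=0$ and $\Sigma_{ij}=\tau^{|i-j|}$. In a mixture of chains at distinct temperatures, every pair therefore obeys (2), with
$$
C_{rs}\to2\sum_{k\ge1}(\tau_r^k-\tau_s^k)^2=2\Big[\frac{\tau_r^2}{1-\tau_r^2}+\frac{\tau_s^2}{1-\tau_s^2}-\frac{2\tau_r\tau_s}{1-\tau_r\tau_s}\Big].
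$$
The gaps between speciation times are $t_{rs}-t_{r's'}=\frac14\log(C_{rs}/C_{r's'})+o(1)$, whatever the value of $K$. This is the hierarchy predicted in [1].

## 6. Conclusions

For regular classes, the log-likelihood ratio in the speciation window is asymptotically $\mathcal N(v/2,v)$, and the criterion of [1] reduces to $v=4K^2$. The two speciation times correspond to the two terms of (6), and the same equation covers the crossover $a_{rs}\asymp N^{-1/2}$. To apply the result to a new model, it suffices to bound its covariance and the generating function of its overlap.

## Appendix A. Large time analysis: proof of Lemma 2

### A.1 Second moment

Assume first that $m=0$. Put $\sigma^2=\mathbb EH^2=\frac12\lambda^2\operatorname{Tr}\Sigma^2=O(1)$ and $G=e^{H-\sigma^2/2}$. By (3), (4) and (8),
$$
\mathbb EZ^2\le e^{\sigma^2}+o(1),\qquad \mathbb EG=1+o(1),\qquad \mathbb EG^2=e^{\sigma^2}+o(1).
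$$
Since $\langle H(z+\sqrt\lambda\,a)\rangle=H(z)+\sigma^2$, Jensen's inequality in $a$ gives
$$
\mathbb E[ZG]=\mathbb E\big\langle G(z+\sqrt\lambda\,a)\big\rangle\ge e^{\sigma^2}\,\mathbb EG=e^{\sigma^2}+o(1).
$$
Hence $\mathbb E(Z-G)^2\to0$. As $\log G$ is bounded in $L^2$, it follows that $Z/G\to1$ in probability.

### A.2 Other moments

Let $T_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,z)$. The inequalities of Nelson [11] and Borell [12] state that, in every dimension and with $\rho^2=(p-1)/(p'-1)$,
$$
\|T_\rho f\|_{p'}\le\|f\|_p\quad(1<p\le p'),\qquad
\|T_\rho f\|_{p'}\ge\|f\|_p\quad(p'\le p<1,\ pp'\ne0,\ f>0).
$$
Write $Z_\lambda$ to display the dependence on $\lambda$. Gaussian integration gives $T_\rho Z_\lambda=Z_{\rho^2\lambda}$. So for $k\ge2$,
$$
\|Z_\lambda\|_k\le\|Z_{(k-1)\lambda}\|_2,\qquad
\|Z_\lambda\|_{-k}\ge\|Z_{2(k+1)\lambda}\|_{1/2}\ge\|Z_{2(k+1)\lambda}\|_2^{-2}. \tag{12}
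$$
The last step is Hölder's inequality $1=\mathbb EZ\le(\mathbb EZ^{1/2})^{2/3}(\mathbb EZ^2)^{1/3}$. The $L^2$ norms in (12) are bounded by (3) and (4). This proves the lemma when $m=0$.

### A.3 Nonzero mean

Let $\bar Z,\bar H$ belong to the centered class, and put $h=\sqrt\lambda\,m$, which has bounded norm. Then
$$
Z(z)=e^{h\cdot z-|h|^2/2}\,\bar Z(z-h),\qquad H=h\cdot z+\bar H,\qquad \mathbb EH^2=|h|^2+\mathbb E\bar H^2 .
$$
By Cauchy–Schwarz, $\mathbb E|f(z-h)|\le e^{|h|^2/2}\|f\|_2$. The shift by $h$ therefore preserves both boundedness of all moments and convergence in probability. Finally,
$$
\bar H(z-h)-\bar H(z)=-\lambda h^\top\Sigma z+\tfrac\lambda2h^\top\Sigma h\to0\quad\text{in }L^2 .
$$
Both assertions now follow from the centered case. ∎

## Appendix B. Finite correlation length: proof of Proposition 3

Assume $m=0$. For sites $i,j$ at distance $\ell\ge B$, the density $f$ of their joint law relative to the product law satisfies $f\le1+\varepsilon$, with $\varepsilon=O(e^{-\ell/\xi})$. Thus $\int(f-1)^2\le\varepsilon$, and Cauchy–Schwarz gives $|\Sigma_{ij}|\le(\varepsilon\Sigma_{ii}\Sigma_{jj})^{1/2}$. The absolute row sums of $\Sigma$ are bounded, so $\|\Sigma\|_{\rm op}=O(1)$.

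For (4) we use Bernstein's blocks and corridors, with an averaging device as in Hoeffding [14]. Put $\ell=\lceil\log^2N\rceil$. Place a periodic array of cubes of side $\ell^2$, separated by corridors of width $\ell$, and translate it uniformly at random. Each site is covered with probability $\theta=(1+1/\ell)^{-d}\to1$.

Let $A$ range over the nonempty sets of sites cut out by the cubes. Put $q_A=\sum_{i\in A}a_ia_i'$ and $\mu=\lambda/\theta$. Then $\lambda q$ is the average of $\mu\sum_Aq_A$ over translations. By Jensen's inequality, some translation satisfies
$$
\langle e^{\lambda q}\rangle\le\Big\langle\prod_Ae^{\mu q_A}\Big\rangle\le\exp\big(2BN^3e^{-\ell/\xi}\big)\prod_A\langle e^{\mu q_A}\rangle .
$$
The second step applies (11) at most $N$ times in each replica. The prefactor tends to $1$.

By convexity and $|a_ia_i'|\le(a_i^2+a_i'^2)/2$, we have $\langle e^{|q_A|/(B|A|)}\rangle\le B$. Also $\langle q_A\rangle=0$ and $\mu|A|\le\mu\ell^{2d}\to0$. Taylor's formula gives
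$$
\langle e^{\mu q_A}\rangle\le1+\tfrac12\mu^2\sum_{i,j\in A}\Sigma_{ij}^2+O(\mu^3\ell^{6d}).
$$
Multiplying over $A$, we obtain
$$
\log\langle e^{\lambda q}\rangle\le\tfrac12\mu^2\operatorname{Tr}\Sigma^2+O(N\mu^3\ell^{6d})+o(1)=\tfrac12\lambda^2\operatorname{Tr}\Sigma^2+o(1).\qquad∎
$$

## Appendix C. Pure decompositions that violate (2)

In [1], a decomposition is called *pure* if the classes can be identified under finite noise and each $\frac1N\log P_s(a)$ concentrates under each $P_r$. The next two examples are pure and have $a_{rs}=0$.

### C.1 Failure of the leading order

Let $P_s=\mathcal N(0,I)$. Let $P_r$ be the law of $z+\sqrt N\,\omega$, where $\omega$ is uniform among the $2N$ signed basis vectors. Then $\Sigma_r=2I$ and $C_{rs}=1$. With $b=\sqrt Ne^{-t}$,
$$
L=\log\Big(\frac1{2N}\sum_\omega e^{b\,\omega\cdot x}\Big)-\frac{b^2}2,\qquad 0\le b|x|_\infty-\frac{b^2}2-L\le\log2N .
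$$
At $t=0$, the ratio $L/N$ tends to $\frac12$ under $r$ and to $-\frac12$ under $s$, even after finite noise is added. Since $|a|^2/N$ concentrates as well, the decomposition is pure.

Under $r$, the variable $|x|_\infty$ has mean at least $b$. Its variance is at most $1$, by symmetry in $\omega$ and the Gaussian Poincaré inequality. Hence
$$
D\ge b^2/2-\log2N,\qquad \sqrt V\le b+\log2N .
$$
For large $N$, (5) has no solution with $b\ge\log N$, that is, with $t\le\frac12\log N-\log\log N$. This contradicts (2).

### C.2 Failure of the constant for Gaussian classes

Let $P_r=\mathcal N(0,I)$ and $P_s=\mathcal N(0,2I+\sqrt N\,e_1e_1^\top)$, so that $C_{rs}\to2$. For $K=1$, formula (2) says that $\lambda\sqrt N\to2$.

A coordinate whose variance under $r$ is $\rho$ times its variance under $s$ contributes $\frac12(\rho-1-\log\rho)$ to $D$ and $\frac12(1-\rho)^2$ to $V$. Here $\rho\to\frac13$ for the first coordinate, and $1-\rho\sim\lambda$ for the others. Thus $D\to\frac23+\frac12\log3$ and $V\to\frac{20}9$. The limit of $D/\sqrt V$ is about $0.82$, not $1$.

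## Appendix D. Complements

The proof of Theorem 1 does not use this appendix.

### D.1 Relative errors and fixed dimension

**Proposition 4.** *We have $D\sim v/2$ and $V\sim v$ as $v\to0$, in each of two settings:*

- *$N\to\infty$ under the hypotheses of Theorem 1;*
- *$N$ is fixed, $a_{rs}+C_{rs}>0$, and both classes satisfy $\langle e^{\varepsilon|a|^2}\rangle<\infty$ for some $\varepsilon>0$.*

At fixed $N$, the statement about $D$ is due to Chen and Niles-Weed [7, Theorem 2.5].

*Proof.* Take $m_r=-m_s$. In both settings $Z_r,Z_s\to1$ in probability, with all positive and negative moments bounded. This follows from Lemma 2 in the first setting, and from (3) and (12) in the second.

Put $W=Z_r-Z_s$. Parseval's identity for Hermite polynomials gives
$$
\mathbb EW^2=\sum_{j\ge1}\frac{\lambda^j}{j!}\big|\langle a^{\otimes j}\rangle_r-\langle a^{\otimes j}\rangle_s\big|^2 .
$$
The first two terms sum to $v$. Let $\lambda_0$ be the value of $\lambda$ at which $v=1$ in the first setting, and a small constant in the second. The series is bounded at $\lambda_0$, so the remaining terms sum to $O((\lambda/\lambda_0)^3)=o(v)$. Thus $\mathbb EW^2\sim v$, and Nelson's inequality gives $\|W_\lambda\|_4^2\le\|W_{3\lambda}\|_2^2=O(v)$.

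By Taylor's formula, $D=\mathbb E[W^2g_1]$ and $\mathbb E_rL^2=\mathbb E[W^2g_2]$, where
$$
g_1=\int_0^1\frac{(1-\theta)\,d\theta}{Z_s+\theta W},\qquad g_2=Z_r\Big(\int_0^1\frac{d\theta}{Z_s+\theta W}\Big)^2 .
$$
The moment bounds imply $g_1\to\frac12$ and $g_2\to1$ in $L^2$. Cauchy–Schwarz finishes the proof. ∎

This recovers the leading terms of the expansions in [1]. Those expansions also contain corrections of order $e^{-4t}$ that involve the means. These do not enter (1) or (2), and they do not hold in general as printed. For example, Gaussian classes with identity covariance have $V=2D=Na_{rs}e^{-2t}$ exactly.

### D.2 Heavier tails

Call a quantity *negligible* if it is $O(N^{-n})$ for every $n$.

**Proposition 5.** *Let $P_r,P_s$ be at negligible total variation distance from classes $\tilde P_r,\tilde P_s$ that satisfy the hypotheses of Theorem 1. Suppose that $\langle|a|^8\rangle\le N^{O(1)}$ for all four laws. Then $D=v/2+o(1)$ and $V=v+o(1)$ whenever $v=O(1)$.*

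*Consequently, for fixed $0<M'<4K^2<M$ and large $N$, equation (5) has solutions in the window $M'\le v\le M$, and all of them satisfy $v=4K^2+o(1)$.*

*Proof.* The means and covariances change negligibly, and so does $v$. Couple the diffused samples of class $r$ so that $y=\tilde y$ outside an event of negligible probability. For each class, Lemma 2 shows that
$$
\mathbb E|Z/\tilde Z-1|^{1/2}\le\big(\mathbb E|Z-\tilde Z|\;\mathbb E\tilde Z^{-1}\big)^{1/2}
$$
is negligible. Markov's inequality and $\|\tilde Z_r\|_2=O(1)$ then show that $L(y)-\tilde L(\tilde y)$ is negligible outside an event of negligible probability.

On that event we use $|\log Z(y)|\le\frac12|y|^2+\lambda\langle|a|^2\rangle$. The upper bound on $\log Z$ comes from maximizing over $a$, and the lower bound from Jensen's inequality. Both log-likelihood ratios thus have polynomially bounded fourth moments, so their difference tends to zero in mean square.

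The same bound makes $D$ and $V$ continuous in $t$. The last assertion follows from the intermediate value theorem. ∎

Proposition 5 applies to classes satisfying (11) whose coordinates have each moment bounded uniformly in $i$ and $N$. To see this, clip every coordinate at $\pm N^{1/8}$, which preserves (11) and changes the law negligibly. The Taylor estimate of Appendix B holds for the clipped class, because $\mu|q_A|\to0$ uniformly and $\langle|q_A|^3\rangle=O(|A|^3)$. The clipped class is therefore regular.
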